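# Sleep, Prediction and Packet Drop at an EPON ONU: the Optimal Trade-off in the Many-Sources Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical network unit (ONU) saves energy by sleeping while its buffer fills, and uses traffic prediction to wake up before packets are dropped. We determine the largest energy saving compatible with a given drop exponent. The setting is one ONU with a fixed grant and several sleep modes with wake-up delays. It is fed by $n$ i.i.d. stationary ergodic sources with exponential moments, the buffer and grant are proportional to $n$, and $n\to\infty$. The optimum over all protocols is given by one formula, and periodic sleep with a predictive veto approaches it.

The formula shows that sleep can be *free*: for generic buffer sizes it gives the saving attainable with asymptotically no more drops than an ONU that never sleeps. Suppose that only past traffic is observed. Before an allowance for wake-up, the share of the buffer usable for free sleep is zero for Poisson traffic and about $66\%$ for fractional Brownian traffic with Hurst parameter $0.8$. As the buffer per source grows, it tends to zero for Markov fluid sources and to one for Pareto ON-OFF sources. In the last case a single moving average suffices as the predictor, whereas sleeping whenever the buffer empties multiplies the drop rate by a factor exponential in $n$.

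## I. Introduction

Most of the power of an Ethernet Passive Optical Network (EPON) is drawn by its Optical Network Units (ONUs). An ONU reduces its consumption by entering a low power mode, and deeper modes take longer to leave. Up-stream traffic accumulates meanwhile in a finite buffer. The same buffer must therefore support sleep and absorb bursts, which suggests that every saving is paid for in dropped packets.

Sleep may be directed by the Optical Line Terminal (OLT) or decided by the ONU itself. Dutta and Das [1] proposed the ONU-assisted protocol OSMP-EO, which selects the sleep mode and the wake-up instant from a predicted buffer fill-up time. They analyzed it for a fixed grant, Poisson arrivals and ideal prediction. The case of practical interest, self-similar traffic predicted from its past, was studied by simulation. OLT coordination was added in [2]. Packet coalescing was applied to EPON in [3], and traffic prediction to Energy Efficient Ethernet in [4]. The authors of [5] bounded the saving of coalescing under a mean delay target for renewal arrivals. These works do not determine the best saving under a constraint on packet drop, or its dependence on what can be predicted.

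Our tools come from the theory of large multiplexers. The overflow exponent of a server that never sleeps was found in [6], [7], and was studied for long-tailed ON-OFF sources in [8]. Conditioning it on the observed state of the sources goes back to Duffield [9], and conditional versions of Cramér's theorem are also known [10]. We use effective envelopes in the sense of [11] and the prediction theory of fractional Brownian motion [12]. The value of future information has been quantified for admission control in [13], [14].

In this paper, we solve the sleep control problem for a fixed grant in the many-sources limit, under the assumptions of Section III.

- Theorems 1 and 2 give the optimal trade-off between energy saving and drop exponent. They also give the saving attainable without asymptotically increasing the drop rate itself.
- Theorem 3 evaluates this free saving. With past observations alone it is zero for Poisson traffic. For two standard self-similar models it approaches, as the buffer grows, the saving of an ONU that spends all its idle time in its deepest mode.
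- Theorem 4 shows, for a class of traffic including Pareto ON-OFF sources, that free sleep requires the ONU to stay awake at times with an empty buffer.

Section II describes the protocol and Section III the traffic model. Overflow probabilities are calculated in Section IV, the optimal saving in Section V, and the free share of the buffer in Section VI. Section VII compares protocols and gives design insights, and Section VIII concludes.

## II. Protocol description

### A. The ONU

The ONU has a buffer of size $B=nb$ and receives $A^n(s,t]$ units of traffic in $(s,t]$, at mean rate $n\lambda$. Its fixed grant is modeled as a constant rate $C=nc$, available only while it is active. We assume $\rho=\lambda/c<1$.

There are finitely many sleep modes. Compared with being active, mode $j$ saves power $\Delta_j>0$. Waking from it takes time $\tau_j>0$, including the wait for a grant, and costs extra energy $E_j\ge0$. As in [1], the ONU cannot change sleep mode without waking. It is *off* while asleep or waking. Energy proportional to the data sent is omitted, since it is the same for all protocols apart from dropped data.

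The ONU starts active and empty. If $T_{on}(s,t]$ is its active time in $(s,t]$, its buffer content is

$$Q(t)=A^n(0,t]-C\,T_{on}(0,t]+I(t)-L(t)\in[0,B].$$

The unused grant $I$ increases only when $Q=0$, and the dropped volume $L$ only when $Q=B$. This is the two-sided reflection map [15]. In particular,

$$L(s,t]\ \ge\ Q(s)+A^n(s,t]-C\,T_{on}(s,t]-B.\tag{1}$$

We also use its comparison property: of two buffers with the same net input, the one that starts lower stays lower and drops no more in any interval. This is immediate for step inputs and extends by continuity of the map.

The drop rate is $\ell_n=\limsup_{t\to\infty}\mathbb E L(t)/t$. The saving $S_n$ is the corresponding long-run mean of the net energy saved per unit time. The *always-on* ONU never sleeps and has drop rate $\ell_n^0$.

**Table I. Definition of notations**

| Notation | Description |
|---|---|
| $\lambda,\ c,\ b$ | Mean rate, grant and buffer per source |
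| $\Delta_j,\ \tau_j,\ E_j$ | Power saved, wake-up time and wake-up energy of mode $j$ |
| $\gamma$ | Drop exponent: the target is $\ell_n\le e^{-n\gamma}$ |
| $a_\gamma(t),\ \bar a_\gamma(t)$ | Arrival envelopes with and without prediction |
| $h_j(\gamma)$ | Free space per source needed when wake-up from mode $j$ begins |
| $\bar h(\gamma)$ | Buffer per source needed by the always-on ONU |

### B. Periodic sleep with a predictive veto (PSV)

A *predictor* is an integrable, mean-zero function $f$ of the information available about one source at time $0$. We write $f^n(\sigma)$ for its value at time $\sigma$, summed over the sources.

PSV uses one mode, with wake-up time $\tau$, and a step $\delta\le1$. Its sleep length $d$ and frame length $T_f>d+\tau$ are multiples of $\delta$. It also has a threshold $q$, a tolerance $\xi>0$ and finitely many predictors. The *test* at time $\sigma$ passes if

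$$Q(\sigma)\le nq\quad\text{and}\quad f^n(\sigma)\le n\xi\ \text{ for each predictor }f.$$

In every frame the ONU applies the test at offsets $0,\delta,\dots,d-\delta$, with the following rules.

- If the test passes, it sleeps for the next $\delta$ time units.
- At the first failed test, or at offset $d$, it begins waking if it is asleep. It makes no further test in this frame.

Looking ahead by one decision step plus the wake-up time, as in the next claim, is an idea taken from OSMP-EO.

### C. Drops caused by sleeping

Fix $T>0$ and put $\hat T=T+\tau+2\delta$. Let $O_\sigma$ be the event that a test passes at $\sigma$ and

$$\sup_{0\le s\le t\le\hat T}\big\{A^n(\sigma+s,\sigma+t]-C(t-\tau-\delta)^+\big\}\ge B-nq.$$

Let $N_u$ be the event $A^n(u-T,u]\ge CT-B$.

**Claim 1.** *Let $u$ be a multiple of $\delta$. PSV drops no more than the always-on ONU in $(u,u+\delta]$, unless $N_u$ occurs or $O_\sigma$ occurs for some $\sigma\in(u-T-\tau-2\delta,\,u]$.*

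*Proof.* If no test has passed by time $u$, the two ONUs coincide. Otherwise let $\sigma\le u$ be the last passed test. Up to time $u+\delta$, the ONU is off on $(\sigma,\sigma+\delta+\tau]$ and active afterwards.

Let $v$ be the first time at or after $\sigma+\delta+\tau$ with $Q=0$. After $v$ the comparison property applies. An excess drop therefore requires $Q(\sigma+t)=B$ for some $\sigma+t\in(u,u+\delta]$ earlier than $v$. Before $v$, the buffer can have been empty since $\sigma$ only while the ONU was off. Hence

$$B\le nq+\sup_{0\le s\le t}A^n(\sigma+s,\sigma+t]-C(t-\tau-\delta)^+ .$$

If $t\le\hat T$, then $O_\sigma$ occurs and $\sigma>u-\hat T$. If $t>\hat T$, the ONU is active and nonempty throughout $[u-T,u]$, which implies $N_u$. ∎

## III. Model formulation and description

We make the following assumptions.

- The $n$ sources, together with the information about them, are independent copies of a jointly stationary pair $(A,(\mathcal G_t))$. The filtration $\mathcal G_t$ contains the arrivals of the source up to time $t$, and may also contain forecasts.
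- The paths of $A$ are right-continuous, $\mathbb EA(0,t]=\lambda t$ with $\lambda>0$, and $A(0,t]/t\to\lambda$ in probability.
- Either $A$ is nondecreasing and $\mathbb Ee^{\theta A(0,1]}<\infty$ for all $\theta$, or $A$ is fractional Brownian traffic as defined below.
- A protocol is any rule adapted to the joint information $\mathcal G^n_t$ about all sources. It may use independent randomization.

Fractional Brownian traffic is $A(0,t]=\lambda t+\omega Z(t)$, where $\omega>0$ and $Z$ is standard fractional Brownian motion with $1/2<H<1$. Here $\mathcal G_t$ is generated by the increments up to $t+w$, for some $w\in[0,\infty]$. For $t\ge0$, the error of the best prediction of $Z(t)$ from the past up to time $0$ is [12]

$$\sqrt{2Hc_H}\int_0^t(t-x)^{H-1/2}\,dW(x),\qquad c_H=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\,\Gamma(2-2H)}<1,\tag{2}$$

where $W$ is a Brownian motion independent of that past. Its variance is $c_Ht^{2H}$.

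For a class $\mathcal F$ of predictors containing $0$, and for $0\le s\le t$ and $\gamma>0$, define

$$\Lambda_{s,t}(\theta)=\inf_{f\in\mathcal F}\log\mathbb E\,e^{\theta A(s,t]-f},\qquad a_\gamma(s,t)=\inf_{\theta>0}\frac{\Lambda_{s,t}(\theta)+\gamma}{\theta},$$

and write $a_\gamma(t)=a_\gamma(0,t)$. Unless stated otherwise, $\mathcal F$ is the full class of predictors. A bar indicates $\mathcal F=\{0\}$. The *headrooms* are

$$h_j(\gamma)=\sup_{t\ge0}\{a_\gamma(t)-c(t-\tau_j)^+\},\quad h(\gamma)=\sup_{t\ge0}\{a_\gamma(t)-ct\},\quad \bar h(\gamma)=\sup_{t\ge0}\{\bar a_\gamma(t)-ct\}.$$

Clearly $h\le\bar h$ and

$$h\le h_j\le h+c\tau_j.\tag{3}$$

**Claim 2.** *For the full class,*

$$\Lambda_{s,t}(\theta)=\mathbb E\log\mathbb E\big[e^{\theta A(s,t]}\,\big|\,\mathcal G_0\big].$$

*For every class, $\theta\lambda(t-s)\le\Lambda_{s,t}(\theta)\le\bar\Lambda_{s,t}(\theta)$.*

*Proof.* Let $\psi=\log\mathbb E[e^{\theta A(s,t]}|\mathcal G_0]$. By Jensen's inequality,

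$$\log\mathbb Ee^{\theta A(s,t]-f}=\log\mathbb Ee^{\psi-f}\ge\mathbb E\psi\ge\theta\lambda(t-s).$$

The first inequality is an equality for $f=\psi-\mathbb E\psi$. Taking $f=0$ gives the upper bound. ∎

Thus prediction moves the average over the available information outside the logarithm in the effective bandwidth.

**Claim 3.** *The following hold for every class, except that (i) is asserted only for the full class when the traffic is fractional Brownian.*

*(i) $a_\gamma(s,t)\le a_\gamma(t)$.*

*(ii) If $\gamma'\ge\gamma$, then $0\le a_\gamma(t)-\lambda t\le a_{\gamma'}(t)-\lambda t\le(\gamma'/\gamma)(a_\gamma(t)-\lambda t)$.*

*(iii) $\bar a_\gamma(t)/t\to\lambda$ as $t\to\infty$.*

*(iv) The headrooms are finite, nondecreasing and continuous in $\gamma$.*

*Proof.* Part (i) is clear for nondecreasing traffic. In the Gaussian case, $\Lambda_{s,t}(\theta)=\theta\lambda(t-s)+\theta^2v(s,t)/2$. By (2), $v(s,t)$ is a constant multiple of

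$$\int_w^\infty\big[(t-x)_+^{H-1/2}-(s-x)_+^{H-1/2}\big]^2dx,$$

which is largest at $s=0$.

Part (ii) follows from $\Lambda_{0,t}(\theta)-\theta\lambda t\ge0$.

For (iii), fix $x>0$. Splitting $(0,t]$ into unit intervals and applying Jensen's inequality bounds $\mathbb Ee^{2xA(0,t]/t}$ uniformly in $t\ge1$. By uniform integrability, $\mathbb Ee^{xA(0,t]/t}\to e^{x\lambda}$. The choice $\theta=x/t$ gives $\limsup\bar a_\gamma(t)/t\le\lambda+\gamma/x$, and $x$ is arbitrary.

By (iii), for bounded $\gamma$ the suprema defining the headrooms may be restricted to a bounded range of $t$. The envelopes are bounded there, so (ii) gives (iv). ∎

## IV. Calculation of overflow probabilities

**Lemma 1.** *Let $\varphi$ be continuous, $\eta>0$, and $\varphi(s,t)\ge a_\gamma(s,t)+\eta$ for $0\le s\le t\le T$. There are finitely many predictors in $\mathcal F$ and $\xi>0$ such that, for large $n$,*

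$$\Pr\Big\{f^n(0)\le n\xi\text{ for each of them, and }\sup_{s,t}\big(A^n(s,t]-n\varphi(s,t)\big)\ge0\Big\}\le e^{-n\gamma}.$$

*Moreover, $\sup_{s,t}|A^n(s,t]/n-\lambda(t-s)|\to0$ in probability.*

*Proof.* Let $R_\zeta=\sup_{0\le s\le t\le\zeta}|A(s,t]|$. It has all exponential moments and decreases to $0$ with $\zeta$. Fix $\theta$ with $\theta\eta/4>\gamma+2$. Choose $\zeta$ so that $\log\mathbb Ee^{\theta R_\zeta}\le1$, and so that rounding $s$ and $t$ down to the grid $\zeta\mathbb Z$ changes $\varphi$ by at most $\eta/4$.

If the supremum is nonnegative, one of the following finitely many events occurs.

- The oscillations of the sources in some grid cell sum to at least $n\eta/4$. By Chernoff's bound this has probability at most $e^{-n(\gamma+1)}$.
- For some grid pair, $A^n(s,t]\ge ny$, where $y=\varphi(s,t)-3\eta/4>a_\gamma(s,t)$.

For each grid pair choose $\theta>0$ and $f\in\mathcal F$ such that $m=\log\mathbb Ee^{\theta A(s,t]-f}<\theta y-\gamma$. Then

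$$\Pr\{A^n(s,t]\ge ny,\ f^n(0)\le n\xi\}\le e^{-n(\theta y-m-\xi)}.$$

For small $\xi$ all these exponents exceed $\gamma$, and a union bound proves the first assertion. The second follows from the same discretization, the law of large numbers and $\mathbb ER_\zeta\to0$. ∎

The next lemma is the conditional Cramér lower bound, proved in the form we need.

**Lemma 2.** *If $y<a_\gamma(t)$ for the full class, there is $\kappa>0$ such that, with probability tending to one,*

$$\Pr\{A^n(0,t]>ny\mid\mathcal G_0^n\}\ge e^{-n(\gamma-\kappa)}.$$

*The same holds without conditioning, for large $n$, if $y<\bar a_\gamma(t)$.*

*Proof.* Write $Y=A(0,t]$ and $\Lambda=\Lambda_{0,t}$. Let $P_\theta$ have density $e^{\theta Y}/\mathbb E[e^{\theta Y}|\mathcal G_0]$. It agrees with the original law $P$ on $\mathcal G_0$.

The conditional log-moment generating function is smooth, convex and integrable for every real $\theta$. Hence $\Lambda$ is continuously differentiable and $\Lambda'(\theta)=\mathbb E_\theta Y$. The relative entropy of $P_\theta$ is $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, with $D(0)=0$.

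Some $\theta>0$ satisfies both $\Lambda'(\theta)>y$ and $D(\theta)<\gamma$. Indeed, if $D$ first reaches $\gamma$ at $\theta^*$, then $\Lambda'(\theta^*)=(\Lambda(\theta^*)+\gamma)/\theta^*>y$, and a slightly smaller $\theta$ works. Otherwise every large $\theta$ works, because $\Lambda'(\theta)\ge\Lambda(\theta)/\theta\ge a_\gamma(t)-\gamma/\theta$.

Put $2\kappa=\gamma-D(\theta)$. Consider the event that $A^n(0,t]>ny$ and that the log-likelihood ratio of the $n$ sources is at most $n(\gamma-\kappa)$. Its probability under $P_\theta^{\otimes n}$ tends to one. Its conditional probability under that law, given $\mathcal G_0^n$, thus exceeds $1/2$ with probability tending to one. Changing the measure back and reducing $\kappa$ proves the claim. For the last assertion use the trivial $\sigma$-field. ∎

**Lemma 3.** *Let $\gamma'>\gamma$ and $\delta\le1$. Under any protocol, an event of probability $O(e^{-n\gamma'})$ contributes $o(e^{-n\gamma})$ to $\mathbb EL(u,u+\delta]$, uniformly in $u$.*

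*Proof.* By Hölder's inequality it suffices to show $\|L(u,u+\delta]\|_p=O(n)$ for every $p$. For nondecreasing traffic, the drop is at most $A^n(u,u+\delta]$.

In the Gaussian case, let $J$ be the Hölder constant of order $1/3$ of $A^n/n$ on this interval. Its moments are bounded uniformly in $n$. Each period with a nonempty buffer drops at most $nJ$. Every such period with a drop, except possibly the first, contains a rise of $B$ and so lasts at least $(b/J)^3$. The total drop is therefore at most $nJ(1+(J/b)^3)$. ∎

## V. Calculation of the optimal energy saving

Define

$$d_j(\gamma)=\frac{(b-h_j(\gamma))^+}{\lambda},\qquad S^*(\gamma)=(1-\rho)\max_j\frac{\big(\Delta_jd_j(\gamma)-E_j\big)^+}{d_j(\gamma)+\tau_j}.\tag{4}$$

By Claim 3, $S^*$ is continuous.

**Theorem 1.** *Under the assumptions of Section III, let $\gamma>0$.*

*(a) Every sequence of protocols with $\ell_n\le e^{-n\gamma}$ for large $n$ satisfies $\limsup S_n\le S^*(\gamma)$.*

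*(b) If $S^*(\gamma)>0$ and $\varepsilon>0$, there is a PSV protocol, with parameters independent of $n$, such that for large $n$*

$$S_n\ge S^*(\gamma)-\varepsilon\qquad\text{and}\qquad \ell_n\le\ell_n^0+e^{-n\gamma}.$$

*For nondecreasing traffic, (b) also holds when the predictors are restricted to a class $\mathcal F$ and (4) is computed with that class.*

*Proof.* Let $g_j(x)=(\Delta_jx-E_j)/(x+\tau_j)$, which is increasing in $x$.

**Part (a).** Fix $\varepsilon>0$ and a mode $j$, and put $d=d_j(\gamma)+\varepsilon$. Since $\lambda d+h_j(\gamma)>b$, there are $t\ge0$ and $\eta>0$ with

$$y:=b+c(t-\tau_j)^+-\lambda d+2\eta<a_\gamma(t).$$

Call a time $\sigma$ *typical* if $A^n(\sigma-d,\sigma]\ge n(\lambda d-\eta)$ and

$$\Pr\{A^n(\sigma,\sigma+t]>ny\mid\mathcal G^n_\sigma\}\ge e^{-n(\gamma-\kappa)}.$$

By Lemma 2 and stationarity, this has probability $1-o(1)$, uniformly in $\sigma$.

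Let $M_\sigma$ be the event that a sleep in mode $j$ began before $\sigma-d$ and its wake-up has not begun by $\sigma$. On $M_\sigma$ there is no service in $(\sigma-d,\sigma+\tau_j]$. Both $M_\sigma$ and typicality are known at time $\sigma$, so (1) gives

$$\mathbb EL(\sigma-d,\sigma+t]\ \ge\ n\eta\,e^{-n(\gamma-\kappa)}\big(\Pr\{M_\sigma\}-o(1)\big).$$

The long-run average of the left side over $\sigma$ is at most $(d+t)e^{-n\gamma}$. Hence the long-run mean fraction of time for which $M_\sigma$ holds tends to zero.

A sleep of length $x$ in mode $j$ saves

$$\Delta_jx-E_j\le g_j(d)^+(x+\tau_j)+\Delta_j(x-d)^+.$$

The amounts $(x-d)^+$ add up to the time for which $M_\sigma$ holds, so they contribute $o(1)$ to $S_n$. The amounts $x+\tau_j$, over all modes, add up to the off time. By (1), its long-run mean fraction is at most $1-\rho+\ell_n/C$. An unfinished last sleep changes the totals by a bounded amount. Therefore

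$$\limsup S_n\le(1-\rho)\max_jg_j(d_j(\gamma)+\varepsilon)^+,$$

and we let $\varepsilon\to0$.

**Part (b).** Take a maximizing mode $j$, write $\tau=\tau_j$, and choose $0<d<d_j(\gamma)$. By Claim 3 there are $\gamma'>\gamma$ and $\eta>0$ with

$$\lambda d+h_j(\gamma')+3\eta\le b.$$

Let $q=\lambda d+\eta$, and let $\delta\le\min(1,\eta/c)$ divide $d$. Let $T_f$ be the least multiple of $\delta$ exceeding $(d+\tau)/(1-\rho)$.

*Drops.* By Claim 3(iii), choose $T$ with $\bar a_{\gamma'}(T)<cT-b$. Chernoff's bound gives $\Pr\{N_u\}\le e^{-n\gamma'}$. Further,

$$\varphi(s,t):=b-q+c(t-\tau-\delta)^+\ \ge\ h_j(\gamma')+\eta+c(t-\tau)^+\ \ge\ a_{\gamma'}(s,t)+\eta .$$

Lemma 1, with horizon $\hat T$, supplies predictors and a tolerance for which $\Pr\{O_\sigma\}\le e^{-n\gamma'}$. Claim 1 involves a bounded number of these events in each step. Lemma 3 now gives $\ell_n\le\ell_n^0+e^{-n\gamma}$.

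*Saving.* Let $X(s,t]$ be the arrivals minus the service that would be offered if all tests passed. The actual service is at least this large. For a scheduled test time $\sigma\ge T'$,

$$Q(\sigma)\le\max\Big\{B+X(\sigma-T',\sigma],\ \sup_{\sigma-T'\le s\le\sigma}X(s,\sigma]\Big\}.$$

The mean of $X/n$ over a frame is $c[d+\tau-(1-\rho)T_f]<0$. Its mean over any final part of a frame is also nonpositive, because the off period comes first. Hence $\mathbb EX(s,\sigma]\le n\lambda d$ for every $s\le\sigma$. For a large fixed $T'$ we also have $B+\mathbb EX(\sigma-T',\sigma]\le0$.

By the second part of Lemma 1, $Q(\sigma)\le nq$ with probability $1-o(1)$, uniformly in $\sigma\ge T'$. The predictors have mean zero, so all tests of a frame pass with probability $1-o(1)$. Such a frame saves $\Delta_jd-E_j$, and any other frame saves at least $-E_j$. Thus

$$\liminf S_n\ge(\Delta_jd-E_j)/T_f .$$

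This tends to $S^*(\gamma)$ as $d\uparrow d_j(\gamma)$ and $\delta\to0$. ∎

Call $b$ *regular* if $\bar h(\gamma)=b$ has exactly one root $\gamma_0>0$. Since $\bar h$ is monotone, all but countably many of its values are regular. The *best saving* under a constraint is the supremum of $\limsup S_n$ over the sequences of protocols that obey it.

**Theorem 2.** *Under the assumptions of Section III, let $b$ be regular.*

*(a) $-n^{-1}\log\ell_n^0\to\gamma_0$, and no protocol has a larger drop exponent.*

*(b) For $0<\gamma<\gamma_0$, the best saving under $\ell_n\le e^{-n\gamma}$ is $S^*(\gamma)$.*

*(c) The best saving under $\limsup\ell_n/\ell_n^0\le1$ is $S_{\rm free}:=S^*(\gamma_0)$.*

*Proof.* If $\gamma>\gamma_0$, then $\bar a_\gamma(t)>b+ct+\eta$ for some $t$ and $\eta>0$. Lemma 2 and (1) give $\ell_n\ge e^{-n\gamma}$ for large $n$, under every protocol.

Now let $\gamma<\gamma'<\gamma_0$, and choose $T$ as in the preceding proof. Suppose the always-on ONU drops in $(u,u+\delta]$, where $u\ge T$. If its buffer is nonempty throughout $[u-T,u]$, then $N_u$ occurs. Otherwise the buffer rises from $0$ to $B$, so

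$$\sup_{u-T\le s\le t\le u+\delta}\{A^n(s,t]-C(t-s)\}\ge B.$$

Since $\bar h(\gamma')<b$, Lemma 1 applies with $\mathcal F=\{0\}$ and $\varphi=b+c(t-s)$. Lemma 3 gives $\ell_n^0=o(e^{-n\gamma})$, proving (a).

For (b), use Theorem 1(a), and apply Theorem 1(b) at exponents decreasing to $\gamma$. If $S^*(\gamma)=0$, the always-on ONU suffices.

The constraint in (c) implies $\ell_n\le e^{-n\gamma}$ eventually, for every $\gamma<\gamma_0$. The saving is thus at most $S^*(\gamma_0)$. Conversely, for $\gamma>\gamma_0$ part (a) gives $e^{-n\gamma}=o(\ell_n^0)$. The protocols of Theorem 1(b) then obey the constraint, and we let $\gamma\downarrow\gamma_0$. ∎

## VI. Calculation of the free share of the buffer

For regular $b$, define the *free share*

$$\Phi(b)=1-h(\gamma_0)/b .$$

By (3), the backlog $\lambda d_j(\gamma_0)$ that free sleep may accumulate before wake-up lies between $b\Phi(b)-c\tau_j$ and $b\Phi(b)$. Write $S_{\max}=(1-\rho)\max_j\Delta_j$ for the saving obtained by spending all idle time in the deepest mode at no wake-up cost.

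A *Pareto ON-OFF source* is a stationary alternating renewal source with peak rate $1>c$ and independent periods. Its ON periods $U$ satisfy $\Pr\{U>x\}=x^{-\alpha}$ for $x\ge1$, where $1<\alpha<2$. Its OFF periods $V$ satisfy $\mathbb EV^p<\infty$ for some $p\in(1,\alpha)$. Sources of this type generate the self-similar traffic in [1].

**Theorem 3.** *Let $b$ range over regular values. In (i), (iii) and (iv), let $\mathcal G_t$ be the arrival history up to time $t$.*

*(i) For Poisson sources, $\Phi(b)=0$ and $S_{\rm free}=0$.*

*(ii) Let a fluid source be modulated by a finite irreducible continuous-time Markov chain, with peak rate $r>c$. Let $\mathcal G_t$ be contained in the history of the chain up to $t+w$, with $w$ fixed and finite. Then $\Phi(b)=O(1/b)$ as $b\to\infty$.*

*(iii) For fractional Brownian traffic, $\Phi(b)=1-c_H^{1/(2-2H)}$ at every buffer size and load.*

*(iv) For Pareto ON-OFF sources, $1-\Phi(b)=O\big((\log b)^{-1/(\alpha-1)}\big)$ as $b\to\infty$. This remains true when the only nonzero predictor is one suitably chosen moving average of the arrivals.*

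*As $b\to\infty$, $S_{\rm free}$ stays bounded away from $S_{\max}$ in (ii), and tends to $S_{\max}$ in (iii) and (iv).*

*Proof.* The last sentence follows from the others by (3) and (4). Note that $\gamma_0\to\infty$ as $b\to\infty$. Below, $K$ denotes constants independent of $\gamma$ and $t$.

**Case (i).** Future arrivals are independent of $\mathcal G_0$, so $h=\bar h$.

**Case (ii).** Given the chain up to time $w$, its law at $w+1$ is at least $e^{-K}$ times the stationary law. Also $A(0,t]\ge A(w+1,w+1+t]-r(w+1)$. With Claim 3(ii), for large $\gamma$,

$$a_\gamma(t)\ \ge\ \bar a_{\gamma-K}(t)-r(w+1)\ \ge\ \bar a_\gamma(t)-Krt/\gamma-r(w+1).$$

By the Perron–Frobenius theorem, $\bar\Lambda_{0,t}(\theta)\le t\psi(\theta)+O(1)$ for fixed $\theta$, where $\psi(0)=0$ and $\psi'(0)=\lambda<c$. Fixing a small $\theta$ shows that only $t\le K\gamma$ matters in $\bar h(\gamma)$. Hence $\bar h(\gamma)-h(\gamma)$ is bounded.

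**Case (iii).** By (2),

$$a_\gamma(t)=\lambda t+\omega\sqrt{2\gamma c_H}\,t^H,\qquad\bar a_\gamma(t)=\lambda t+\omega\sqrt{2\gamma}\,t^H.$$

The quantity $\sup_t\{xt^H-(c-\lambda)t\}$ is proportional to $x^{1/(1-H)}$. Therefore $h/\bar h=c_H^{1/(2-2H)}$.

**Case (iv).** Put $\beta=\alpha-1$ and $k=(c-\lambda)/(1-\lambda)\in(0,1)$. Let $R$ be the remaining ON time at time $0$, with $R=0$ if the source is OFF. Then $\Pr\{R>x\}=p_0x^{-\beta}$ for $x\ge1$ and a constant $p_0$. Throughout, $\gamma$ is large.

*Step 1: the always-on headroom.* By the entropy inequality, any law $P'$ with relative entropy $D(P'\|P)\le\gamma$ satisfies

$$\mathbb E'A(0,t]\le\bar a_\gamma(t).\tag{5}$$

Choose $t$ with $-\log\Pr\{R>t\}=\gamma/k-1$, and put $x=k\gamma/(\gamma-k)$. By convexity, the mixture $xP(\cdot\mid R>t)+(1-x)P$ has entropy at most $\gamma$. Its mean arrival volume is $t(\lambda+x(1-\lambda))$. Since $x-k\ge k^2/\gamma$,

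$$\bar h(\gamma)\ge K^{-1}e^{\gamma/(k\beta)}/\gamma.\tag{6}$$

*Step 2: choice of the predictor.* Let $t_0=e^{\gamma/(2k\beta)}$ and $u=\sqrt{t_0}$, and define

$$f=\frac{\log\gamma}{1-\lambda}\Big(\frac{A(-u,0]}{u}-\lambda\Big).$$

For $t\ge t_0$, put

$$m=\beta\log t+\log\gamma,\qquad\kappa=m/t,\qquad\theta=\kappa/(1-\lambda).$$

Then $\gamma/2\le m\le K\log t$ and $e^m=\gamma t^\beta$. In Steps 3 and 4 we prove

$$\mathbb E\,e^{\theta(A(0,t]-\lambda t)-f}\le K.\tag{7}$$

For each fixed $z>0$, substituting $y=\kappa x$ gives

$$\int_{1/\kappa}^te^{\kappa x}x^{-z}dx\le K\kappa^{z-1}e^mm^{-z}=K\,\frac\gamma m\,t^{\alpha-z}.\tag{8}$$

*Step 3: a source that has just turned ON.* For such a source, let $M(x)=\mathbb Ee^{\theta(A(0,x]-\lambda x)}$. We show that $M(x)\le K$ for $x\le t$.

One cycle contributes $\chi=\kappa U-\theta\lambda V$ to the exponent, and $\mathbb E\chi=0$. Let $\mu(dy)=\mathbb E[e^\chi;\,U+V\in dy]$, restricted to $[0,t]$. For all real $x$ we have $e^x\mathbf 1_{x\le1}\le1+x+|x|^p$. Splitting at $U=1/\kappa$ and using (8), the mass of $\mu$ is at most

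$$1+\mathbb E|\chi|^p+\alpha\int_{1/\kappa}^te^{\kappa x}x^{-\alpha-1}dx\le1+K/t .$$

Every cycle lasts at least one time unit. Hence at most $t$ cycles end in $[0,t]$, and at most one ends in any half-open unit interval. The measure $\nu=\sum_{i\ge0}\mu^{*i}$, restricted to $[0,t]$, thus gives each such interval mass at most $(1+K/t)^t\le e^K$.

Decomposing at the end of the last completed cycle,

$$M(x)\le\int_{[0,x]}G(x-y)\,\nu(dy),\qquad G(x)=e^{\kappa x}\Pr\{U>x\}+\mathbb E[e^{\kappa U};\,U\le x<U+V].$$

The sum of the suprema of $G$ over the unit intervals of $[0,t]$ is at most

$$K+K\int_1^te^{\kappa x}x^{-\alpha}dx+(\mathbb EV+2)\,\mathbb E[e^{\kappa U};U\le t].$$

This is bounded by (8), so $M(x)\le K$.

*Step 4: the stationary source.* From the first ON period that starts after time $0$, the source is independent of its past. By Step 3, the left side of (7) is at most $K\,\mathbb Ee^{\kappa\min(R,t)-f}$. Note that $e^{-f}\le\gamma^{\lambda/(1-\lambda)}$ always. We split the expectation into three parts.

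- *$R>1/\kappa$ and the current ON period has age at least $u$.* Here $e^{-f}=1/\gamma$. By (8) with $z=\beta$, we have $\mathbb Ee^{\kappa\min(R,t)}\le K\gamma$. This part is bounded.

- *$R>1/\kappa$ and the age is less than $u$.* This event has probability at most $Ku\kappa^\alpha$. Its contribution is at most $K\gamma^{1/(1-\lambda)}m^\alpha u/t$. This is bounded, because $u\le\sqrt t$ and $\gamma,m\le K\log t$.

- *$R\le1/\kappa$.* Since $\Pr\{f<-1\}\le\mathbb Ef^-=\mathbb Ef^+$, this part is at most $e\,(e+\gamma^{\lambda/(1-\lambda)}\mathbb Ef^+)$.

To bound $\mathbb Ef^+$, number the cycles that start after time $0$ and observe that

$$A(0,u]-\lambda u\le\min(R,u)+\max_{0\le i\le u}\sum_{l\le i}\big((1-\lambda)U_l-\lambda V_l\big)+\max_{i\le u+1}U_i .$$

The first term has mean $O(u^{1-\beta})$, and the third has mean $O(u^{1/p})$. The second also has mean $O(u^{1/p})$. This follows from Doob's inequality and the bound $\mathbb E|\sum X_l|^p\le2\sum\mathbb E|X_l|^p$ for independent centered variables and $1\le p\le2$ [16]. Hence

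$$\mathbb Ef^+\le K(u^{-\beta}+u^{1/p-1})\log\gamma,$$

which is exponentially small in $\gamma$. This proves (7).

*Step 5: the headroom with prediction.* Take $\mathcal F=\{0,f\}$, and write the constant in (7) as $e^{K_1}$. Define $t_1$ by $k(\beta\log t_1+\log\gamma)=\gamma+K_1$. For $t\ge t_0$,

$$a_\gamma(t)-ct\le(1-\lambda)\,t\,\frac{\gamma+K_1-km}{m}=(1-\lambda)k\beta\,\frac{t\log(t_1/t)}{m}\le\frac{Kt_1}{\gamma}.$$

For $t\le t_0$ we have $a_\gamma(t)\le t_0$. Hence

$$h(\gamma)\le Ke^{\gamma/(k\beta)}\gamma^{-1-1/\beta}.$$

Let $b_*$ be the right side of (6) at $\gamma=\gamma_0$. Then $b_*\le b$, and $\log b_*$ is of order $\gamma_0$. Since $x(\log x)^{-1/\beta}$ is eventually increasing,

$$h(\gamma_0)\le Kb_*(\log b_*)^{-1/\beta}\le Kb(\log b)^{-1/\beta}.$$

Enlarging $\mathcal F$ can only decrease $h$. ∎

## VII. Result and discussion

### A. Comparison with existing protocols

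Call a protocol *eager* if it spends no time active with an empty buffer. Size-based and time-based coalescing [5] are eager in our model. No choice of wake-up rule makes such sleep free under the following conditions.

**Theorem 4.** *Let the traffic be nondecreasing and $b$ regular. Suppose that no increment $A(0,t]$ with $t>0$ is determined by $\mathcal G_0$. Suppose also that the supremum in $\bar h(\gamma_0)$ is attained at some $t$ for which the infimum in $\bar a_{\gamma_0}(t)$ is attained. Then there is $\kappa>0$ such that every eager protocol has $\ell_n\ge e^{\kappa n}\ell_n^0$ for large $n$.*

*Both suppositions hold for Pareto ON-OFF sources observed through their past.*

*Proof.* Let $(t,\theta)$ attain the extrema, and let $P^*$ have density proportional to $e^{\theta A(0,t]}$. The first-order condition in $\theta$ gives $D(P^*\|P)=\gamma_0$ and $\mathbb E^*A(0,t]=b+ct$. Fix $0<s<\tau=\min_j\tau_j$, and put

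$$X_1=A(-s,0]-cs,\qquad X_2=A(0,t]-ct,\qquad x_0=c\min(t,\tau-s).$$

*Two laws.* Let $P^\circ$ have density $\mathbb E[dP^*/dP\mid\mathcal G_0]$. It agrees with $P^*$ on $\mathcal G_0$, and by strict convexity its entropy is below $\gamma_0$. Let

$$\chi=\operatorname{sign}\big(X_1-\mathbb E^*[X_1|\mathcal G_{-s}]\big),\qquad\psi=\mathbb E^*[\chi|\mathcal G_{-s}]-\chi.$$

Then $\mathbb E^*[\psi|\mathcal G_{-s}]=0$. Also $\mathbb E^*[\psi X_1]<0$, since $X_1$ is not determined by $\mathcal G_{-s}$.

For small $\varepsilon>0$, the law $P'=(1+\varepsilon\psi)P^\circ$ agrees with $P^*$ on $\mathcal G_{-s}$, has entropy below $\gamma_0$, and satisfies $\mathbb E'X_1<\mathbb E^*X_1$. Mixing it with enough of $P^*$ keeps these properties and ensures $\mathbb E'X_2>b-x_0$.

Choose $z$ strictly between $-\mathbb E^*X_1$ and $-\mathbb E'X_1$. Mix each of $P^*$ and $P'$ with the same small proportion of $P$. The resulting laws $P_1,P_2$ agree on $\mathcal G_{-s}$, have entropies below $\gamma_0$, and satisfy

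$$z+\mathbb E_1(X_1+X_2)>b,\qquad z+\mathbb E_2X_1<0,\qquad\mathbb E_2X_2+x_0>b.$$

*Two ways to overflow.* Shift any time later than $s$ to the origin. Let $Y$ be $Q(-s)$ plus $C$ times the off time in $(-s,0]$ due to a sleep begun at or before $-s$. Since $s<\tau$, $Y$ is known at time $-s$. Therefore

$$P_1^{\otimes n}\{Y\ge nz\}+P_2^{\otimes n}\{Y<nz\}=1.$$

Write $X_i^n$ for the sums over the sources. The following statements hold outside events of vanishing probability.

- Under $P_1^{\otimes n}$, on $\{Y\ge nz\}$, inequality (1) gives $L(-s,t]\ge Y+X_1^n+X_2^n-B\ge1$.
- Under $P_2^{\otimes n}$, on $\{Y<nz\}$, we have $Y+X_1^n<0$. An eager protocol has $I\equiv0$, so a new sleep must begin in $(-s,0]$. The ONU is then off on $(0,\tau-s]$, and $L(0,t]\ge X_2^n+nx_0-B\ge1$.

Thus $L(-s,t]\ge1$ has probability at least $1/2-o(1)$ under one of the two laws. A change of measure, as in Lemma 2, gives $\ell_n\ge e^{-n(\gamma_0-2\kappa)}$ for some $\kappa>0$. Theorem 2(a) completes the first assertion.

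*Pareto sources.* An ON period of age at least $1$ may end at any moment, so no increment is determined by the past. The envelope $\bar a_{\gamma_0}$ is Lipschitz in $t$, so the supremum is attained at some $t>0$.

Suppose the infimum over $\theta$ is not attained there. Then $\bar a_{\gamma_0}(t)=t$, $b=(1-c)t$ and $\Pr\{R>t\}\ge e^{-\gamma_0}$. For small $x>0$, put $\varepsilon=(1-c)x/(2(t+x))$. Reweight the event $\{R>t+x\}$ to have probability $1-\varepsilon$. The entropy is at most $\gamma_0+Kx+\varepsilon\log(K\varepsilon)$, which is below $\gamma_0$ for small $x$. Then (5) gives $\bar h(\gamma_0)\ge b+(1-c)x/2$, a contradiction. ∎

OSMP-EO can decline to sleep when it predicts a short fill-up time. Theorem 4 shows that, for such traffic, the ability to decline is indispensable for free sleep.

### B. Applicability to self-similar traffic

For fractional Brownian traffic, Theorem 3(iii) gives the following shares.

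| $H$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\Phi$ | 0.04 | 0.24 | 0.66 | 0.99 |

The reason is that the most likely overflow of the always-on ONU is announced by unusually heavy past traffic. PSV stays awake when it sees this. Its sleep is exposed only to unannounced bursts, which are exponentially rarer.

In both self-similar models the predictors used are linear in past arrivals. The ONU therefore needs to observe only its aggregate traffic, although choosing the parameters requires the traffic law.

### C. Design insights

*Ideal prediction.* If the whole future is known, then $a_\gamma(t)=\lambda t$ and $d_j=(b/\lambda-\tau_j)^+$. The optimal saving depends on the traffic only through its mean rate. This is consistent with the close agreement between Poisson and self-similar energy figures in [1]. Theorem 3 shows that the agreement ends when prediction is causal and the drop rate is held at its always-on level.

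*Wake-up time.* If $h(\gamma)$ is attained at some $t\ge\tau_j$, then $h_j(\gamma)=h(\gamma)+c\tau_j$. While $d_j>0$, each unit of wake-up time then shortens the admissible sleep by $1/\rho$ units, against one unit under ideal prediction. An ideal-prediction analysis can thus understate the importance of wake-up time at low load.

*Prediction horizon.* For Poisson traffic known exactly $w$ time units ahead, $a_\gamma(t)=\lambda\min(t,w)+\bar a_\gamma((t-w)^+)$. For $w\ge\tau_j$ this gives

$$h_j(\gamma_0)=\max\{\lambda\tau_j,\ b+c\tau_j-(c-\lambda)w\}.$$

A shorter horizon can only increase $h_j$. Free sleep in mode $j$ therefore requires $w>\tau_j/(1-\rho)$, so a horizon that merely covers the wake-up time is insufficient.

## VIII. Conclusion

We have determined the optimal trade-off between energy saving and drop exponent for an ONU with a fixed grant and many independent stationary sources. Periodic sleep with a predictive veto approaches the optimum. Prediction releases the difference between the unconditional and conditional headrooms, and after an allowance for wake-up this space can be used for sleep with asymptotically no additional drops. With past observations alone, the difference is zero for Poisson traffic and nearly the whole of a large buffer for Pareto ON-OFF traffic.

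All results take $n\to\infty$ first, and the large-buffer statements take $b\to\infty$ afterwards. Guarantees for a small number of sources, and for grants that depend on other ONUs, remain open.
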